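\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Provable CP/PARAFAC Decomposition of Structured Tensors\\ up to the Counting Limit via Lattice Reduction}
\author{Claude}
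\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stream of $T$ tensors of size $n\times J\times K$ and rank $m$ that share one real factor. The other two factors are random, sparse or dense, and take values in a finite alphabet. The shared factor is not identifiable when $m>TJK$. For every fixed $T$ and $\epsilon>0$, we recover all factors in polynomial time when $m\le(1-\epsilon)TJK$, provided that the shared factor is generic and the data are given to polynomially many bits. This holds for every $n\ge1$, with no initialization, no incoherence of the shared factor and no upper bound on the density. In particular, a single $n\times n\times n$ tensor with one Gaussian and two Rademacher factors can be decomposed up to rank $(1-\epsilon)n^2$, whereas known polynomial-time guarantees for dense random tensors stop near $n^{3/2}$. For larger ranks, $\tilde{O}((m/JK)^2)$ tensors suffice. We also prove a lower bound, at every density and stream length, which shows that low-degree polynomials cannot match these guarantees. The main technical tool is a sharp injectivity threshold for sparse random matrices with operator coefficients.
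\end{abstract}

\section{Introduction}

A Canonical Polyadic (CP) decomposition writes a three-way array as a sum of outer products. \citet{RLH20} introduced a streaming version in which the factors have different structures. One observes
\begin{equation}\label{eq:model}
Z^t=\sum_{i=1}^m a_i\circ b_i^t\circ c_i^t\in\R^{n\times J\times K},\qquad t=1,\dots,T,
\end{equation}
where $A=[a_i]$ is shared by all the tensors, and $B^t=[b_i^t]$ and $C^t=[c_i^t]$ are fresh random matrices of densities $\alpha$ and $\beta$. We call the number $m$ of terms the rank. Their algorithm, \texttt{TensorNOODL}, converges linearly to the true factors. It needs a warm start, rank $m=O(n)$, fiber sparsity $s=\alpha\beta m$ below $\sqrt n$, and $\min(J,K)=\Omega(ms^2)$. The last condition arises because the analysis uses only $\min(J,K)$ of the $JK$ fibers of each tensor. The authors leave open both the sample efficiency and the analysis for a single tensor.

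A count shows how much one could hope for. The stream has $TJK$ fibers, each a linear combination of the $m$ unknown vectors $a_i$. So $m\le TJK$ is needed even if $B^t$ and $C^t$ are known. There is reason to expect efficient algorithms to fall far short of this limit. For dense random $n\times n\times n$ tensors, polynomial-time algorithms reach rank about $n^{3/2}$ \citep{MSS16,DdL22}, and low-degree polynomials can go no further \citep{Wein23}. We show that, for streams of bounded length, the counting limit is nevertheless attainable when $A$ is continuous and the other two factors are discrete.

\paragraph{Model Justification.} The synthetic experiments of \citet{RLH20} use exactly this combination: $A$ has normalized Gaussian columns, and the non-zero entries of $B^t$ and $C^t$ are random signs. It is also natural in blind multi-user communication, where $A$ describes a channel and the other factors hold spreading codes or symbols from a finite constellation \citep{SGB00,DLG21}.

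\subsection{Overview of the results}

Unfolding the stream gives a matrix $Y=AS$, where the rows of $S$ have a Khatri--Rao structure. If $A$ had full column rank, $Y$ would reveal the row space of $S$, but this forces $m\le n$. When $S$ is an integer matrix, it is enough that the columns of $A$ be independent over the \emph{rationals}, which puts no restriction on $m$. The integer relations among the columns of $Y$ are then exactly those among the columns of $S$, and lattice reduction finds them.

The main difficulty is to find the rows of $S$ inside their span. The span may fill all but an $\epsilon$ fraction of the ambient dimension. Once $m$ exceeds $JK$, its projection on any one tensor is typically the whole space, so the tensors must be treated jointly. Genericity arguments are unavailable, because sign vectors and sparse vectors are not generic. We lift the span to a symmetric tensor power. We then show that a spurious solution of the lifted equations would give a certain non-backtracking operator the eigenvalue $-1$, and that this operator has spectral radius below one.

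\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A sharp threshold, attained in polynomial time.} For a fixed number of tensors, recovery is efficient when $m\le(1-\epsilon)TJK$ and impossible when $m>TJK$ (Theorem~\ref{thm:main}(a)). The rank and the discrete factors are found exactly, and $A$ is found to any requested number of bits.
\item \textbf{Arbitrary polynomial rank.} With a longer stream, $\tilde O((m/JK)^2)$ tensors suffice (Theorem~\ref{thm:main}(b)).
\item \textbf{Separation from low-degree methods.} Low-degree polynomials cannot even detect a component larger than all the others once $m\gg\sqrt{nT(J+\alpha^{-2})(K+\beta^{-2})}$ (Theorem~\ref{thm:ld}). Our algorithm also decomposes symmetric tensors with sign components in $\R^p$ and randomly perturbed weights up to rank $\Omega(p^3)$ (Corollary~\ref{cor:sym}).
\end{itemize}

\begin{table}[t]
\centering\small
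\caption{Polynomial-time guarantees for third-order tensors. The models differ between rows. Our results need data of high precision; see assumption \ref{A:prec}.}
\label{tab:compare}
\medskip
\begin{tabular}{p{4.1cm}|p{7cm}|p{3.6cm}}
\hline
\textbf{Method} & \textbf{Model and conditions} & \textbf{Rank}\\ \hline
\citet{RLH20} & $A$ incoherent; $B,C$ sparse; warm start; one tensor per iteration; $\min(J,K)=\Omega(ms^2)$ & $O(n)$\\ \hline
\citet{KMW24} & generic; $n=J=K$ & $(2-\epsilon)n$\\ \hline
\citet{MSS16,DdL22} & random symmetric; $n=J=K$ & $n^{3/2}/\mathrm{polylog}\,n$\\ \hline
\citet{DWW25} & generic; $n\ge m$ & $(1/2-o(1))JK$\\ \hline
This work, $T$ fixed & $A$ generic; $B,C$ random and discrete; $n\ge1$ & $(1-\epsilon)TJK$\\ \hline
This work, $T$ large & same & $\tilde\Omega(\sqrt T\,JK)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Tensor Factorization.} Table~\ref{tab:compare} lists the closest guarantees. For symmetric Rademacher tensors, \citet{JMX26} reach rank about $n^{3/2}\sqrt\ell$ in time $n^{\tilde O(\ell)}$, which becomes exponential near rank $n^2$. When $n\ge m$, decomposition reduces to finding the rank-one matrices in a subspace. Linearizing the $2\times2$ minors \citep{DL06} solves this for generic factors up to $m\approx JK/4$ \citep{JLV23}, and in fact up to $m\approx JK/2$ \citep{DWW25}. \citet{SDD15} extended that linearization to coupled tensors, and we use their equations for long streams. Lifts of higher degree, like the one we use for short streams, were proposed for a single tensor by \citet{DD17} and \citet{TV22}. \citet{DJL24} analyzed high-degree lifts for generic subspaces of almost full dimension with no planted elements.

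\paragraph{Lattice Methods.} Our first stage is the orthogonal lattice attack of \citet{NS99} on the hidden subset sum problem, transferred to real data. \citet{CG20} follow that attack with a heuristic linearization that uses about $m^2/2$ samples, and our two-stage plan is modeled on theirs. Lattice reduction is known to beat low-degree predictions in noiseless clustering and non-Gaussian component analysis \citep{ZSWB22,DK22}. For tensors, \citet[Remark 1.3]{Wein23} records an observation of Hajek that a single non-integer weight exposes its component.

\paragraph{Random Matrices.} Non-backtracking operators are an established route to sharp spectral bounds \citep{BBK20}, including bounds on smallest singular values \citep{DZ24} and bounds with operator coefficients \citep{BC19}. We control operator-valued sums in the manner of \citet{HT99} and \citet{Buc01}. Lemma~\ref{lem:inj} combines these ideas for sparse matrices whose operator coefficients change from column to column.

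\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudo-inverse and $\mathrm{Sym}^d(\R^J)$ for the symmetric tensors of order $d$. The factors of a tensor product are called \emph{legs}. A superscript $t$ always indexes the stream. We assume $m,J,K\ge2$. See also Appendix~\ref{app:notation}.

\section{Problem Formulation}

Let $N=TJK$ be the total number of mode-1 fibers. Placing them side by side gives
\begin{equation}\label{eq:unfold}
Y=AS\in\R^{n\times N},\qquad\text{where row $i$ of $S$ is } x_i=(c_i^1\otimes b_i^1,\dots,c_i^T\otimes b_i^T).
\end{equation}
We work in the bit model. The input is a rational matrix $\hat Y$, a rational $\eta>0$ with $\|\hat Y-Y\|\le\eta$, and an integer $L\ge0$ that bounds the bit length of the alphabet. The error $\hat Y-Y$ may be adversarial. The algorithm is told neither $m$ nor the distributions of the factors.

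The goal is to find $S$ and $A$ up to the order and scaling of the components. Each block of $x_i$, reshaped into a matrix, is $b_i^t(c_i^t)^\top$. So this recovers every term of \eqref{eq:model}.

\section{Algorithm}

Algorithm~\ref{alg:main} is deterministic and has three stages.

\medskip\noindent\textbf{I. Find the row space of $S$.} Run the LLL algorithm on the lattice
\[
\mathcal L=\{(w,\hat Yw/\eta):w\in\Z^N\}.
\]
Keep the reduced basis vectors of norm at most $\rho:=2^{N/2}(4^LN)^N$. Let $V\subseteq\R^N$ be the orthogonal complement of their $w$-parts.

\medskip\noindent\textbf{II. Untangle the Khatri--Rao structure.} Compute a \emph{lift} $\cW\subseteq V\otimes\R^p$ by solving one of two linear systems.

For a \emph{short stream}, put $d=\lceil10/\epsilon\rceil+1$, $p=J^{Td}$, and
\[
\cF=\mathrm{Sym}^d(\R^J)^{\otimes T}\subseteq\R^p,\qquad \cH=\R^J\otimes\cF .
\]
Thus $\cH$ has a leg numbered $0$, followed by $T$ groups of $d$ legs. Let $I-P^t$ be the orthogonal projection of $\cH$ onto the tensors that are jointly symmetric in leg $0$ and the legs of group $t$. An element $w\in\R^N\otimes\cF$ has components $w_{t,k}\in\cH$ for $t\le T$ and $k\le K$. Set
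\begin{equation}\label{eq:liftA}
\cW=\{w\in V\otimes\cF:\ P^tw_{t,k}=0\text{ for all }t,k\}.
\end{equation}

For a \emph{long stream}, put $p=N$ and
\begin{equation}\label{eq:liftB}
\cW=\{w\in\mathrm{Sym}^2(V):\ w_{(t,j,k),(t,j',k')}=w_{(t,j',k),(t,j,k')}\text{ for all }t,j,j',k,k'\}.
\end{equation}

If $V$ is the row space of $S$, then $\cW$ contains $x_i\otimes F_i^*$ for every $i$. Here $F_i^*=\bigotimes_t(b_i^t)^{\otimes d}$ in \eqref{eq:liftA}, and $F_i^*=x_i$ in \eqref{eq:liftB}. We will show that these elements span $\cW$. They can then be separated by a matrix pencil, as in \citet{LRA93}. For this, let $E_z:\cW\to V$ contract the factor $\R^p$ with $(1,z,\dots,z^{p-1})$.

\medskip\noindent\textbf{III. Recover $A$.} Solve a least-squares problem with the recovered rows.

\begin{algorithm}[t]
\caption{Lattice reduction followed by Khatri--Rao untangling}\label{alg:main}
\KwIn{$\hat Y$, $\eta$, $L$, and $\epsilon$ for a short stream.}
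\KwOut{The rank $m$ and the matrices $\hat S$ and $\hat A$.}
\textbf{I.} Compute $V$ from an LLL-reduced basis of $\mathcal L$, and set $m=\dim V$\;
\textbf{II.} Compute $\cW$ from \eqref{eq:liftA} or \eqref{eq:liftB}\;
Find $z_0\in\{1,\dots,mp\}$ such that $E_{z_0}$ is invertible\;
Find $z\in\{1,\dots,m^2p\}$ such that $E_zE_{z_0}^{-1}$ has $m$ distinct rational eigenvalues\;
Let the rows of $\hat S$ be its eigenvectors, scaled to primitive integer vectors\;
\textbf{III.} Set $\hat A=\hat Y\hat S^+$\;
\end{algorithm}

\medskip\noindent\textbf{Runtime.} The algorithm uses LLL, rational linear algebra and univariate factoring (Fact~\ref{fact:lll}). Its running time is polynomial in $p$, $L$ and the length of the input. The exponent is $O(T/\epsilon)$ for short streams and an absolute constant for long streams.

\section{Main Result}

\noindent\textbf{Model Assumptions.} The shared factor needs only a quantitative form of independence over the rationals.

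\begin{definition}[Separation]
For $H\ge1$, let $\sep_H(A)=\min\{\|Az\|:z\in\Z^m,\ 0<\|z\|_\infty\le H\}$.
\end{definition}

\begin{definition}[Distribution class $\Gamma_\kappa$]
A random matrix with $r$ rows is in $\Gamma_\kappa$ if its entries are independent copies of a bounded symmetric variable $\xi\not\equiv0$ with $r\,\E\xi^2\ge\kappa\|\xi\|_\infty^2$.
\end{definition}

This forces $r\ge\kappa$. For a sparse Rademacher matrix, it says that a column has at least $\kappa$ non-zero entries on average. Dense sign matrices are included. For short streams, one of the two discrete factors may instead be deterministic and incoherent.

\begin{definition}[Incoherence]\label{def:inc}
A matrix $B=[b_i]$ is $(\mu,\sigma)$-incoherent if, after multiplication by a positive scalar, $1-\mu\le\|b_i\|^2\le1$ for all $i$, $|\ip{b_i}{b_{i'}}|\le\mu$ for all $i\ne i'$, and $\|B\|^2\le\sigma$.
\end{definition}

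Put $H=(2\cdot4^LN)^{N+1}$ and $\kappa=\log^{25}N$. We have not optimized the exponent. The assumptions are as follows.
\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A:int} The entries of every $B^t$ and $C^t$ are integers of magnitude at most $2^L$.
\item\label{A:prec} The precision satisfies $\eta<\sep_H(A)/H$.
\item\label{A:C} The matrices $C^1,\dots,C^T$ are i.i.d.\ and in $\Gamma_\kappa$.
\item\label{A:B} The matrices $B^1,\dots,B^T$ are i.i.d., in $\Gamma_\kappa$, and independent of $C^1,\dots,C^T$.
\end{enumerate}

\begin{theorem}[Main Result]\label{thm:main}
Suppose that \ref{A:int}, \ref{A:C} and \ref{A:B} hold, and that either
\begin{enumerate}[label=(\alph*)]
\item (short stream) $T$ and $\epsilon\in(0,1)$ are fixed, and $m\le(1-\epsilon)TJK$; or
\item (long stream) $T\ge2^{11}\max\{m/(JK),\,48\log N\}^2\log N$.
\end{enumerate}
For all sufficiently large $N$, the following holds with probability at least $1-1/N$ over the matrices $B^t$ and $C^t$. For every $n\ge1$, every $A\in\R^{n\times m}$ and every input satisfying \ref{A:prec}, Algorithm~\ref{alg:main} runs in polynomial time and returns the correct $m$. After a permutation of the components,
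\[
S=\mathbf D\hat S\qquad\text{and}\qquad\|\hat A-A\mathbf D\|\le H\|\hat Y-Y\|,
\]
where $\mathbf D$ is diagonal with non-zero integer entries.

In case (a), \ref{A:B} may be replaced by the assumption that $B^1,\dots,B^T$ are fixed and $(\mu,(1-\epsilon)TK)$-incoherent, with $\mu=\epsilon/(16T^4d^4)$.
\end{theorem}

For generic $A$, assumption \ref{A:prec} asks for only polynomially many bits.

\begin{lemma}[Generic factors are separated]\label{lem:sep}
Let $m\le N$. Suppose that the columns of $A$ are independent and satisfy $\Pr[\|a_i-y\|\le r]\le(\phi r)^{n_0}$ for all $y\in\R^n$ and $r>0$. Then $\sep_H(A)>(6H)^{-N/n_0}/\phi$ with probability at least $1-2^{-N}$.
\end{lemma}

\noindent\textbf{Discussion.} Lemma~\ref{lem:sep} applies to standard Gaussian columns with $(\phi,n_0)=(1,n)$, and to uniform unit vectors with $(\phi,n_0)=(1,n-1)$ when $n\ge2$. It also applies to an arbitrary matrix after one of its rows is perturbed by independent uniform noise, even noise of exponentially small width. For example, take a single $n\times n\times n$ tensor with $A$ Gaussian and $B,C$ Rademacher of any densities between $\log^{25}(n^2)/n$ and $1$. Then $O(n^3\log n)$ bits per entry suffice to decompose it up to rank $(1-\epsilon)n^2$.

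The threshold in (a) is sharp. Suppose that $m>N$ and that $A$ is standard Gaussian and independent of $S$. The left kernel of $S$ has dimension at least $m-N$. Given $S$, the projections of the rows of $A$ on this kernel are independent of $Y$. So every estimator has $\E\|\hat A-A\|_F^2\ge n(m-N)$, even if it is given $S$ and the exact data.

These ranks can exceed the generic rank of the format, which is about $n^2/3$ in the cubic case. The decomposition need not then be unique over the reals. It is the finite alphabet that singles out the planted one.

\section{Comparison with Low-Degree Methods}\label{sec:ld}

To compare with low-degree polynomials we need a task that does not depend on the order of the components. Following \citet{Wein23}, we make one component larger than the rest. We ask only that its presence be detected.

Let $v=a\otimes(c^t\otimes b^t)_{t\le T}$, where $a$ is uniform in $\{\pm1\}^n$, and the $b^t$ and $c^t$ are independent sparse Rademacher vectors of densities $\alpha$ and $\beta$. Under $\mathbb Q$, the observation $Y$ is the sum of a $\mathrm{Poisson}(m)$ number of independent terms $\lambda_iv_i$, with $v_i$ distributed as $v$ and $\lambda_i$ independently uniform on $[-1,1]$. Under $\mathbb P$, we add one more independent term, whose weight $\lambda_0$ is uniform on $[2,3]$.

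\begin{theorem}\label{thm:ld}
Let $m_*=\sqrt{nT(J+\alpha^{-2})(K+\beta^{-2})}$, let $D\ge1$, and suppose that $\theta:=27D^7m_*/m\le1/2$. Then every polynomial $f$ of degree at most $D$ in the entries of $Y$ satisfies
\[
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le2\theta^2\,\Var_{\mathbb Q}f .
\]
\end{theorem}

In the range of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} does distinguish $\mathbb P$ from $\mathbb Q$. Indeed, given the number of terms, Lemma~\ref{lem:sep} applies with $\phi=n_0=1$, and $\hat A$ reveals every $|\lambda_i|$. For one dense cubic tensor, this separates the algorithm from polynomials of degree $n^{\delta/8}$ throughout the range $n^{3/2+\delta}\le m\le(1-\delta)n^2$, for any fixed $\delta>0$. For one tensor with $\alpha\le J^{-1/2}$ and $\beta\le K^{-1/2}$, the condition $m\gg m_*$ reads $s\gg\sqrt n$. This is the scale at which the sparsity assumption of \citet{RLH20} ends.

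Our method also applies when all the factors are discrete and only the weights are continuous.

\begin{corollary}\label{cor:sym}
Fix $\epsilon\in(0,1)$. Let $Z=\sum_{i\le m}\lambda_iv_i^{\otimes3}$, where the $v_i$ are uniform in $\{\pm1\}^p$ and the $\lambda_i$ are uniform in $[1,1+\gamma]$, all independently, with $2^{-p}\le\gamma\le1$. If $m\le(1-\epsilon)\lfloor p/3\rfloor^3$, then a polynomial-time algorithm recovers all the $v_i$ from polynomially many bits of $Z$, with probability $1-o(1)$.
\end{corollary}

This is the model of \citet[Problem 1.2]{Wein23} with random weights in place of adversarial ones. The low-degree threshold found there is $p^{3/2}$. The corollary does not cover equal weights.

\section{Discussion}

\noindent\textbf{Summary.} With one generic factor and two discrete random factors, a bounded stream can be decomposed in polynomial time as soon as it has slightly more fibers than components.

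\medskip\noindent\textbf{Limitations and Future Work.} Stage I tolerates only exponentially small noise, and the running time is a large polynomial. The result concerns computational complexity, and we report no experiments. We need finite alphabets, whereas \citet{RLH20} allow continuous values in $B^t$. For unbounded $T$, our bound $\tilde O((m/JK)^2)$ does not match the counting bound $m/JK$, and we do not know whether this gap can be closed efficiently.

\medskip\noindent\textbf{Conclusions.} Factors of different kinds can make exact decomposition easier. In the present model, they remove the gap between what is identifiable and what is efficiently computable for bounded streams.

\appendix
\section*{Navigating Supplementary Material}
Appendix~\ref{app:notation} lists the recurring symbols. Appendix~\ref{app:main} derives Theorem~\ref{thm:main} from a sequence of lemmas, which are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:ld} proves the results of Section~\ref{sec:ld}. The published results that we use are stated in Appendix~\ref{app:facts}.

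\section{Summary of Notation}\label{app:notation}
\begin{center}\small
\begin{tabular}{l|l}
\hline
$N=TJK$ & number of fibers in the stream\\
$x_i$, $V$ & row $i$ of $S$, and the subspace returned by Stage I\\
$L$, $H$, $\eta$ & alphabet bit length, bound on integer relations, and input error\\
$\kappa$ & lower bound on the effective number of non-zeros in a column\\
$d$, $\cF$, $\cH$, $P^t$ & degree, spaces and projections of the short-stream lift\\
$\cW$, $x_i\otimes F_i^*$ & the lift and its planted elements\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We follow the three stages of the algorithm.

\paragraph{Finding the row space.} The first stage is correct whenever the rows of $S$ are independent.

\begin{lemma}[Row space]\label{lem:lll}
Let $S\in\Z^{m\times N}$ have rank $m$ and entries of magnitude at most $4^L$. If $\|\hat Y-AS\|\le\eta<\sep_H(A)/H$, then $V$ is the row space of $S$.
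\end{lemma}

\paragraph{Untangling a short stream.} The next lemma is the core of the proof. When $T=\dim\cH=1$ and every $\Pi_i=1$, it says that a random $K\times m$ matrix is injective for $m\le(1-\epsilon)K$. So its constant cannot be improved.

\begin{lemma}[Injectivity with operator coefficients]\label{lem:inj}
Let $\cH$ be a Euclidean space and $\epsilon\in(0,1)$. Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections on $\cH^{\oplus T}$ whose blocks $M_i^{tt'}:\cH\to\cH$ satisfy
\[
\Big\|\sum_iM_i^{tt'}M_i^{t't}\Big\|\le\Lambda:=(1-\epsilon)K/T\qquad\text{for all }t,t'.
\]
Let $Q\ge\max\{T,K,m,\dim\cH,3\}$ and $q=\lceil32\epsilon^{-1}\log Q\rceil$. Let $C^1,\dots,C^T$ be i.i.d.\ $K\times m$ matrices in $\Gamma_\kappa$, for any $\kappa\ge4T(4q+2)^{24}$. Then, with probability at least $1-2Q^{-2}$, the system
\begin{equation}\label{eq:system}
u_i=(u_i^1,\dots,u_i^T)\in\operatorname{range}\Pi_i\ \ \text{for all }i,\qquad\sum_iC^t_{ki}u_i^t=0\ \ \text{for all }t,k
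\end{equation}
has only the zero solution.
\end{lemma}

Incoherence of the $B^t$ supplies the hypothesis of Lemma~\ref{lem:inj} for the lift \eqref{eq:liftA}, and random matrices are incoherent.

\begin{lemma}[Short-stream lift]\label{lem:short}
In case (a), assume \ref{A:C}, and let $B^1,\dots,B^T$ be fixed and $(\mu,(1-\epsilon)TK)$-incoherent with $\mu=\epsilon/(16T^4d^4)$. For large $N$, with probability at least $1-2N^{-2}$, the $x_i$ are linearly independent and the lift \eqref{eq:liftA} of their span equals $\spn\{x_i\otimes F_i^*\}$.
\end{lemma}

\begin{lemma}[Random factors are incoherent]\label{lem:B}
In case (a), assume \ref{A:B}. For any fixed $\mu\in(0,1)$ and large $N$, with probability at least $1-N^{-2}$, every $B^t$ is $(\mu,(1-\epsilon)TK)$-incoherent.
\end{lemma}

\paragraph{Untangling a long stream.} Here we use the independence of the tensors instead.

\begin{lemma}[Long-stream lift]\label{lem:long}
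In case (b), assume \ref{A:C} and \ref{A:B}. For large $N$, with probability at least $1-N^{-2}$, the $x_i$ are linearly independent and the lift \eqref{eq:liftB} of their span equals $\spn\{x_i\otimes x_i\}$.
\end{lemma}

\paragraph{Extracting the rows.} The events in Lemmas~\ref{lem:short}--\ref{lem:long} do not involve $A$. In each case of the theorem, the relevant events hold together with probability at least $1-1/N$. Assume that they do. By Lemma~\ref{lem:lll}, $V=\spn\{x_i\}$, and so $\cW=\spn\{x_i\otimes F_i^*\}$.

The integer vectors $F_i^*$ are non-zero and pairwise non-parallel. This follows from incoherence in case (a), and from linear independence in case (b). Hence the polynomials $f_i(z)=\ip{F_i^*}{(1,z,\dots,z^{p-1})}$ are non-zero, pairwise non-proportional and of degree less than $p$. We have $E_z(x_i\otimes F_i^*)=f_i(z)x_i$. Some $z_0\le mp$ is a root of none of the $f_i$, and then $E_{z_0}$ is invertible.

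The map $E_zE_{z_0}^{-1}$ has eigenvectors $x_i$ with rational eigenvalues $f_i(z)/f_i(z_0)$. The pairwise differences of these eigenvalues are non-zero polynomials in $z$, so some $z\le m^2p$ makes them distinct. The eigenspaces are then the lines through the $x_i$. Each $x_i$ is a non-zero integer multiple of a primitive vector on its line, which gives $S=\mathbf D\hat S$.

\paragraph{Recovering $A$.} Since $Y=A\mathbf D\hat S$, we have $\hat A-A\mathbf D=(\hat Y-Y)\hat S^+$. The determinant of $\hat S\hat S^\top$ is a positive integer, so the product of the singular values of $\hat S$ is at least one. Therefore $\|\hat S^+\|\le\|\hat S\|^{m-1}\le(4^LN)^N\le H$. This proves the theorem. \qed

\section{Proof of Intermediate Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Fix $z\in\Z^m$ with $z_i\ne0$, and condition on all the columns except $a_i$. The event $\|Az\|\le r$ puts $a_i$ in a fixed ball of radius at most $r$, so it has probability at most $(\phi r)^{n_0}$. There are at most $(3H)^N$ choices of $z$. Take $r=(6H)^{-N/n_0}/\phi$.
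\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lll}]
By Cramer's rule, $\ker S$ contains $N-m$ independent integer vectors whose non-zero entries are $m\times m$ minors of $S$, up to sign. By Hadamard's inequality, their norms are at most $(4^LN)^N$. For $w\in\ker S$ we have $\|\hat Yw\|\le\eta\|w\|$, so the corresponding lattice vectors have norm at most $\sqrt2(4^LN)^N$. By Fact~\ref{fact:lll}, Stage I keeps at least $N-m$ vectors.

Conversely, let $(w,\hat Yw/\eta)\in\mathcal L$ have norm at most $\rho$, and put $z=Sw\in\Z^m$. Then $\|z\|_\infty\le4^L\sqrt N\rho\le H$, and
\[
\|Az\|\le\|\hat Yw\|+\eta\|w\|\le2\eta\rho\le\eta H<\sep_H(A).
\]
Hence $z=0$. The $w$-parts of the kept vectors are therefore independent elements of $\ker S$. There are at least $N-m$ of them, so they span it.
\end{proof}

The proof of Lemma~\ref{lem:inj} needs a bound on sums of operator words.

\begin{lemma}\label{lem:word}
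Consider a product of operators on $\cH$ that depends on indices $i_1,\dots,i_v$ from a finite set. Each factor is either a fixed contraction or has the form $G_{i_j}$. Here $(G_i)$ is a family of contractions, possibly different for each factor, with $\|\sum_iG_iG_i^\top\|\le\Lambda$ and $\|\sum_iG_i^\top G_i\|\le\Lambda$. Suppose that each of $i_1,\dots,i_v$ appears in at least two factors. Then the sum of the product over all pairwise distinct $i_1,\dots,i_v$ has norm at most $(\Lambda+v)^v$.
\end{lemma}

\begin{proof}
First drop the distinctness condition. Read the product from right to left, and store each index in an auxiliary tensor factor between its first and last appearances. The first appearance becomes the map $y\mapsto\sum_iG_iy\otimes e_i$, of norm at most $\sqrt\Lambda$. A middle appearance becomes $\sum_iG_i\otimes e_ie_i^\top$, of norm at most $1$. The last appearance becomes $y\otimes e_i\mapsto G_iy$, of norm at most $\sqrt\Lambda$. The composition of these maps and the fixed contractions is the unrestricted sum, whose norm is therefore at most $\Lambda^v$.

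By M\"obius inversion, the sum over distinct indices is a signed combination of unrestricted sums, one for each partition $\pi$ of $\{1,\dots,v\}$. In the sum for $\pi$ the indices in each block are identified, and its coefficient has magnitude $\prod_{U\in\pi}(|U|-1)!$. Thus the norm is at most
\[
\sum_\pi\Lambda^{|\pi|}\prod_{U\in\pi}(|U|-1)!=\Lambda(\Lambda+1)\cdots(\Lambda+v-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inj}]
Stack the $C^t$ into one $TK\times m$ matrix $C$, and let $t(k)$ be the block that contains row $k$. Rescale so that $\E C_{ki}^2=1/K$. Then $C_{ki}^2\le1/\kappa$, and $\kappa\le K$. Put $\delta=\epsilon/8$ and $\theta=1-\epsilon/2$.

\emph{Step 1: a solution gives an eigenvector.} For rows $k$ and $k'$, let
\[
h_i(k,k')=\sum_{l\ne k,\ t(l)=t(k')}C_{li}^2 .
\]
Set $\omega_i(k,k')=1/h_i(k,k')$ if $h_i(k,k')\ge1-\delta$, and $\omega_i(k,k')=0$ otherwise. Define an operator $\cN$ with blocks
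\[
\cN_{(k,i),(k',i')}=\mathbf 1\{k\ne k',\,i\ne i'\}\ \omega_i(k,k')\,C_{k'i}\,C_{k'i'}\,M_i^{t(k)t(k')}.
\]
By the scalar case of Fact~\ref{fact:chernoff}, every column of every $C^t$ has squared norm at least $1-\delta/2$, except with probability $Tm\,e^{-\delta^2\kappa/8}\le Q^{-2}$. On this event $h_i(k,k')\ge1-\delta$ for all $i,k,k'$, because $1/\kappa\le\delta/2$.

Suppose that this event holds and that $u$ is a non-zero solution of \eqref{eq:system}. Put $y_{(k,i)}=u_i^{t(k)}$. Since $\sum_{i'\ne i}C_{k'i'}u_{i'}^{t(k')}=-C_{k'i}u_i^{t(k')}$, we get
\[
(\cN y)_{(k,i)}=-\sum_{k'\ne k}\frac{C_{k'i}^2}{h_i(k,k')}M_i^{t(k)t(k')}u_i^{t(k')}=-\sum_{t'}M_i^{t(k)t'}u_i^{t'}=-y_{(k,i)}.
\]
The last equality is $\Pi_iu_i=u_i$. Hence $\|\cN^q\|_F\ge1$. By Markov's inequality, it remains to prove that $\E\|\cN^q\|_F^2\le Q^{-2}$.

\emph{Step 2: expansion into walks.} The quantity $\|\cN^q\|_F^2$ is a sum over a row $k_0$ and two walks
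\[
(i_0,k_1,i_1,\dots,k_q,i_q),\qquad(i_0',k_1',i_1',\dots,k_q',i_q')
\]
in the complete bipartite graph on rows and columns. The walks are non-backtracking, with $i_0'=i_0$, $k_q'=k_q$, $i_q'=i_q$ and $k_1,k_1'\ne k_0$. Each term is a random scalar times the trace of a deterministic operator word. The scalar is the product of $2q$ weights $\omega$ and of the entries $C_{ki}$ on the $4q$ traversed edges. The word has one factor $M_i^{tt'}$ for each visit to a column $i$, except for the final visit of each walk. Here we have used $(M_i^{tt'})^\top=M_i^{t't}$.

The weights depend only on the magnitudes of the entries, and the entries are symmetric. So the scalar has mean zero unless every edge is traversed an even number of times, and we keep only such terms. Every vertex then occupies at least two of the $4q+2$ positions. Indeed, an interior visit uses two distinct edges, and the endpoints lie on both walks.

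The \emph{shape} of a term is the pattern of equalities among the positions. Suppose that it has $v_R$ rows and $v_C$ columns. Put $v=v_R+v_C$ and $r=2q+1-v\ge0$. There are $2q$ row positions and $2q+2$ column positions, so
\begin{equation}\label{eq:counts}
v_R\le q\qquad\text{and}\qquad q-r\le v_C-1\le q.
\end{equation}

\emph{Step 3: the contribution of one shape.} An edge traversed $2j$ times contributes $\E C_{ki}^{2j}\le K^{-1}\kappa^{-(j-1)}$. The graph is connected, so it has $e\ge v-1$ distinct edges. As $\kappa\le K$, the mean of the scalar has magnitude at most
\[
(1-\delta)^{-2q}K^{-e}\kappa^{-(2q-e)}\le(1-\delta)^{-2q}K^{-(v-1)}\kappa^{-r}.
\]
Fix $k_0$, the labels of all the rows, and the label of the column $i_q$. There are at most $(TK)^{v_R+1}m$ choices. The columns of $C$ are i.i.d., so the mean of the scalar does not depend on the labels of the other $v_C-1$ columns.

Each of those columns appears at least twice in the operator word. Apply Lemma~\ref{lem:word} with the index set $\{1,\dots,m\}\setminus\{i_q\}$, treating the factors that belong to $i_q$ as fixed contractions. The sum of the traces over the remaining labels has magnitude at most $\dim\cH\cdot(\Lambda+q)^{v_C-1}$. The lower bound on $\kappa\le K$ gives $\Lambda+q\le\theta K/T$. So the contribution of the shape has magnitude at most
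\[
TKm\dim\cH\,(1-\delta)^{-2q}\,T^{v_R}\Big(\frac\theta T\Big)^{v_C-1}\kappa^{-r}
\le Q^4\Big(\frac{\theta}{(1-\delta)^2}\Big)^q\Big(\frac{2T}{\kappa}\Big)^r
\le Q^4e^{-\epsilon q/4}\Big(\frac{2T}\kappa\Big)^r.
\]
The first inequality uses \eqref{eq:counts} and $\theta\ge1/2$. The second uses $\theta/(1-\delta)^2\le1-\epsilon/4$.

\emph{Step 4: the number of shapes.} Call a vertex \emph{plain} if it occupies exactly two positions and is neither $i_0$ nor $i_q$. Since all edge multiplicities are even, the two visits to a plain vertex use the same pair of edges. The numbers of visits to the vertices, each reduced by two, sum to $2r$. Hence the vertices that are not plain occupy at most $6r+4$ positions.

Mark these positions and their immediate successors, which makes at most $12r+8$ marked positions. List the first walk and then the second, and name the vertices in order of first appearance. We claim that the marked positions and the names at those positions determine the shape.

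Let $j$ be an unmarked position, and suppose that the names before it are known. The vertex $x$ at $j$ and the vertex $x'$ at $j-1$ are both plain, so positions $j-2$, $j-1$ and $j$ lie on the same walk. If $x'$ has appeared before $j-1$, then its two neighbors are known, and $x$ is the one that is not at $j-2$. If $x'$ first appears at $j-1$, then $x$ must be new. Otherwise the earlier visit to $x$ would also be adjacent to $x'$. It would then be at position $j-2$, and the walk would backtrack. This proves the claim.

There are therefore at most $(4q+2)^{24r+16}$ shapes with a given $r$. Using $\kappa\ge4T(4q+2)^{24}$ and $2(4q+2)^{16}\le\kappa\le Q$, we obtain
\[
\E\|\cN^q\|_F^2\le Q^4e^{-\epsilon q/4}(4q+2)^{16}\sum_{r\ge0}2^{-r}\le Q^5\cdot Q^{-8}\le Q^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Define $\Psi_i^t:\cF\to\cH$ by $\Psi_i^tF=P^t(b_i^t\otimes F)$. The element $\sum_ix_i\otimes F_i$ satisfies the equations in \eqref{eq:liftA} exactly when
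\begin{equation}\label{eq:F}
\sum_iC^t_{ki}\Psi_i^tF_i=0\qquad\text{for all }t,k.
\end{equation}
We will show that \eqref{eq:F} forces $F_i\in\R F_i^*$ for every $i$. This identifies the lift. It also gives linear independence: if $\sum_i\gamma_ix_i=0$, then $F_i=\gamma_iF$ solves \eqref{eq:F} for every $F\in\cF$, and so $\gamma=0$ because $\dim\cF\ge2$.

Rescaling a matrix $B^t$ does not affect \eqref{eq:F}. We therefore use the scaling of Definition~\ref{def:inc}, with $\sigma=(1-\epsilon)TK$.

\emph{The kernel for one component.} For a leg $l$ in group $t$, let $R_{i,l}$ project that leg onto the line through $b_i^t$. Put $R_i^t=\sum_{l\in\text{group }t}R_{i,l}$. For fixed $i$, the operators $R_i^t$ commute, preserve $\cF$ and have eigenvalues in $\{0,\dots,d\}$. On $\cH$ we have
\[
I-P^t=\frac1{d+1}\Big(I+\sum_{l\in\text{group }t}\mathrm{swap}_{0l}\Big),\qquad
\ip{b_i^t\otimes F}{\mathrm{swap}_{0l}(b_i^t\otimes F)}=\|b_i^t\|^2\ip F{R_{i,l}F}.
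\]
Writing $\Psi_i=(\Psi_i^t)_{t\le T}:\cF\to\cH^{\oplus T}$, it follows that
\[
\Omega_i:=\Psi_i^\top\Psi_i=\sum_t\|b_i^t\|^2\,\frac{dI-R_i^t}{d+1}.
\]
Consider a joint eigenspace on which $\sum_tR_i^t$ has eigenvalue $j$. On it, $\Omega_i$ is a scalar that is at least $(1-\mu)(Td-j)/(d+1)$. This scalar vanishes exactly when $j=Td$. Thus $\ker\Psi_i=\R F_i^*$.

Let $\Pi_i=\Psi_i\Omega_i^+\Psi_i^\top$ be the orthogonal projection onto the range of $\Psi_i$. Its blocks are $M_i^{tt'}=\Psi_i^t\Omega_i^+(\Psi_i^{t'})^\top$. Taking $u_i=\Psi_iF_i$, we see that it suffices to apply Lemma~\ref{lem:inj} to these projections.

\emph{The hypothesis of Lemma~\ref{lem:inj}.} On the eigenspace above, $\sum_{l<l'}R_{i,l}R_{i,l'}$ equals $\binom j2$. Treating $j\le1$ and $j\ge2$ separately gives
\[
(\Omega_i^+)^2\preceq(1-\mu)^{-2}\Big[\frac1{T^2}\Big(\frac{d+1}{d-1}\Big)^2I+(d+1)^2\sum_{l<l'}R_{i,l}R_{i,l'}\Big].
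\]
Since $\|\Psi_i^{t'}\|\le1$, we also have $M_i^{tt'}M_i^{t't}\preceq P^t\big(b_i^t(b_i^t)^\top\otimes(\Omega_i^+)^2\big)P^t$.

Let $l\ne l'$ be legs in groups $t_1$ and $t_2$, and put $g_i=b_i^t\otimes b_i^{t_1}\otimes b_i^{t_2}$. On the full tensor product of the legs,
\[
\Big\|\sum_ib_i^t(b_i^t)^\top\otimes R_{i,l}R_{i,l'}\Big\|\le(1-\mu)^{-2}\Big\|\sum_ig_ig_i^\top\Big\|\le(1-\mu)^{-2}(1+\mu\sigma).
\]
For the last inequality, bound the norm of the Gram matrix of the $g_i$ by its absolute row sums. Each off-diagonal entry is a product of three inner products. Bound one of them by $\mu$, and apply Cauchy--Schwarz to the other two, using $\sum_{i'}\ip{b_i^t}{b_{i'}^t}^2\le\sigma$ for every $t$.

There are at most $T^2d^2/2$ pairs of legs, and $(d+1)^2\le4d^2$. Hence
\[
T\Big\|\sum_iM_i^{tt'}M_i^{t't}\Big\|\le(1-\mu)^{-4}\Big[\frac\sigma T\Big(\frac{d+1}{d-1}\Big)^2+2T^3d^4+2T^3d^4\mu\sigma\Big].
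\]
By the choice of $d$, the first term in the bracket is at most $(1-\epsilon)(1+\epsilon/5)^2K\le(1-\epsilon/2)K$. The second is at most $\epsilon K/8$ for large $N$, because $K\ge\kappa$. The third is at most $\epsilon K/8$ by the choice of $\mu$. As $(1-\mu)^4\ge1-\epsilon/8$, the right side is at most $(1-\epsilon/8)K$.

Now apply Lemma~\ref{lem:inj} with $\epsilon/8$ and $Q=N^{Td+1}$. Here $q=O(\log N)$, so $\kappa=\log^{25}N$ meets its requirement for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Fix $t$ and drop the superscript. Scale the entries to have variance $1/J$, so that their squares are at most $1/\kappa$. Put $\delta=\mu/2$ and $\sigma=(1-\epsilon)TK$, and note that $\sigma\ge m/J$.

By Fact~\ref{fact:chernoff}, $|\|b_i\|^2-1|\le\delta$ except with probability $2e^{-\delta^2\kappa/3}$. Given $b_i$ with $\|b_i\|^2\le2$, Hoeffding's inequality gives $|\ip{b_i}{b_{i'}}|\le\mu$ except with probability $2e^{-\mu^2\kappa/4}$. By Fact~\ref{fact:chernoff} again, $\sum_ib_ib_i^\top\mathbf 1\{\|b_i\|^2\le2\}$ has norm at most $(1+\delta)\sigma$ except with probability $Je^{-\delta^2\sigma/6}$.

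Since $\sigma\ge(1-\epsilon)\kappa$, the union of these failure events over all $t,i,i'$ has probability at most $N^{-2}$ for large $N$. Outside this union, $B/\sqrt{1+\delta}$ satisfies Definition~\ref{def:inc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Write $u\wedge u'=u\otimes u'-u'\otimes u$ and $g_{ii'}^t=(b_i^t\wedge b_{i'}^t)\otimes(c_i^t\wedge c_{i'}^t)$. For a symmetric matrix $W$, the element $\sum_{i,i'}W_{ii'}x_i\otimes x_{i'}$ satisfies the equations in \eqref{eq:liftB} exactly when
\begin{equation}\label{eq:W}
\sum_{i<i'}W_{ii'}g_{ii'}^t=0\qquad\text{for all }t.
\end{equation}
We will show that \eqref{eq:W} forces $W$ to be diagonal. This identifies the lift. It also gives linear independence: if $\sum_i\gamma_ix_i=0$, then $W=\gamma z^\top+z\gamma^\top$ solves \eqref{eq:W} for every $z$, and so $\gamma=0$.

Scale the entries of $B^t$ and $C^t$ to have variances $1/J$ and $1/K$. Let $G^t$ be the Gram matrix of $(g^t_{ii'})_{i<i'}$. We need $\sum_tG^t\succ0$. Put $\nu=\max\{m/(JK),48\log N\}$, and note that (b) implies $m\le N$.

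Let $X^t$ have columns $c_i^t\otimes b_i^t$, each of covariance $I/(JK)$, and let $\mathcal E_t$ be the event $\|X^t\|^2\le2\nu$. Truncating to $\|b_i^t\|^2\le2$ and $\|c_i^t\|^2\le2$ and applying Fact~\ref{fact:chernoff}, we get
\[
\Pr[\mathcal E_t^c]\le2me^{-\kappa/3}+JKe^{-\nu/12}\le2^{-10}
\]
for large $N$. The left side of \eqref{eq:W} is the difference of two rearrangements of the entries of $X^tW(X^t)^\top$. Its norm is therefore at most $2\|X^t\|^2\|W\|_F$. Taking $W$ with zero diagonal shows that $\|G^t\|\le8\|X^t\|^4\le32\nu^2$ on $\mathcal E_t$.

The event $\mathcal E_t$ is invariant under changing the sign of any $b_i^t$, so the matrix $\E[G^t\mathbf 1_{\mathcal E_t}]$ is diagonal. We have $\E\|g_{ii'}^t\|^2=4(1-1/J)(1-1/K)\ge1$. Moreover, $\E\|b_i^t\|^4$ and $\E\|c_i^t\|^4$ are at most $1+1/\kappa\le2$, which gives $\E\|g^t_{ii'}\|^4\le256$. By Cauchy--Schwarz, every diagonal entry of $\E[G^t\mathbf 1_{\mathcal E_t}]$ is at least $1-16\cdot2^{-5}=1/2$.

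The matrices $G^t\mathbf 1_{\mathcal E_t}$ are independent. By Fact~\ref{fact:chernoff} with $\delta=1/2$, their sum is singular with probability at most $m^2e^{-T/(512\nu^2)}\le N^{-2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ld} and Corollary~\ref{cor:sym}}\label{app:ld}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $G(y)=\E_{\mathbb Q}f(Y+y)$, which is a polynomial of degree at most $D$. Write $\Delta_wG(y)=G(y+w)-G(y)$ and $G_r=\nabla^rG(0)$. Fact~\ref{fact:fock} gives
\[
\Var_{\mathbb Q}f=\sum_{r=1}^D\frac{m^r}{r!}\,\E\big(\Delta_{\lambda_1v_1}\cdots\Delta_{\lambda_rv_r}G(0)\big)^2.
\]
For fixed $v_1,\dots,v_r$, the iterated difference is a polynomial $\psi(\lambda_1,\dots,\lambda_r)$ of degree at most $D$, and $\partial_1\cdots\partial_r\psi(0)=\ip{G_r}{v_1\otimes\dots\otimes v_r}$.

The scaled Legendre polynomials $\sqrt{2l+1}\,P_l$ are orthonormal for the uniform law on $[-1,1]$. Bernstein's inequality gives $|P_l'(0)|\le l$, and $\sum_{l\le D}(2l+1)l^2\le3D^4$. Expanding $\psi$ in the product basis and applying Cauchy--Schwarz, we obtain $(\partial_1\cdots\partial_r\psi(0))^2\le(3D^4)^r\,\E_\lambda\psi^2$. Since $\E vv^\top=\alpha\beta I$, it follows that
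\[
\Var_{\mathbb Q}f\ge\sum_{r=1}^D\frac{\tau^r}{r!}\|G_r\|_F^2,\qquad\tau:=\frac{m\alpha\beta}{3D^4}.
\]
On the other hand, Taylor's formula gives
\[
\E_{\mathbb P}f-\E_{\mathbb Q}f=\E G(\lambda_0v)-G(0)=\sum_{r=1}^D\frac{\E\lambda_0^r}{r!}\ip{G_r}{\E v^{\otimes r}}.
\]
The odd terms vanish. Let $v'$ be an independent copy of $v$, so that $\|\E v^{\otimes r}\|_F^2=\E\ip v{v'}^r$. By Cauchy--Schwarz and $\lambda_0\le3$,
\begin{equation}\label{eq:ratio}
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le\Var_{\mathbb Q}f\sum_{2\le r\le D,\ r\text{ even}}\frac{(9/\tau)^r}{r!}\,\E\ip v{v'}^r .
\end{equation}

It remains to bound the moments of $\ip v{v'}=\ip a{a'}\sum_t\ip{b^t}{b'^t}\ip{c^t}{c'^t}$. Khintchine's inequality gives $\|\ip a{a'}\|_{L^r}\le\sqrt{rn}$. The variable $\ip{b^t}{b'^t}$ is a sum of $X\sim\mathrm{Binomial}(J,\alpha^2)$ independent signs, and a binomial variable satisfies $\E X^j\le(\E X+j)^j$. Hence
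\[
\|\ip{b^t}{b'^t}\|_{L^r}\le\sqrt{r(\alpha^2J+r)}\le r\sqrt{1+\alpha^2J},
\]
and likewise for $c^t$. The $T$ summands are independent and symmetric. By the inequalities of Khintchine and Minkowski, summing them costs a further factor of at most $\sqrt{rT}$. Altogether $\|\ip v{v'}\|_{L^r}\le r^3\alpha\beta m_*$. The $r$-th term of the sum in \eqref{eq:ratio} is thus at most $\theta^r$, and the sum is at most $2\theta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $r=\lfloor p/3\rfloor$, and let $v_i',v_i'',v_i'''$ be the restrictions of $v_i$ to three disjoint sets of $r$ coordinates. The corresponding block of $Z$ is an instance of \eqref{eq:model} with
\[
n=T=1,\quad J=r^2,\quad K=r,\quad L=0,\quad a_i=\lambda_i,\quad b_i=v_i'\otimes v_i'',\quad c_i=v_i'''.
\]
The vectors $b_i/r$ are independent unit vectors of covariance $I/J$, and $m/J\le(1-\epsilon)K$. By Fact~\ref{fact:chernoff} and Hoeffding's inequality, $B$ is $(\mu,(1-\epsilon/2)K)$-incoherent with probability $1-o(1)$, for any fixed $\mu>0$.

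Lemma~\ref{lem:sep} applies with $n_0=1$ and $\phi=2/\gamma$. So polynomially many bits give $\eta<\sep_H(A)/(2H^2)$. Theorem~\ref{thm:main}(a), with $\epsilon/2$ and conditionally on $B$, returns the weights up to sign with Euclidean error at most $H\eta$. The weights are at least one, which fixes the signs.

Finally, fix a coordinate $j$ and let $z=(v_i(j))_{i\le m}$. Then $Z_{j11}=\sum_i\lambda_iz_i$, so $(\lambda_1,\dots,\lambda_m,Z_{j11})=A\,[\,I_m\ \ z\,]$. We know this vector up to error $2H\eta$, and $m+1\le N$. By Lemma~\ref{lem:lll}, Stage I finds the row space of $[\,I_m\ \ z\,]$, and hence $z$.
\end{proof}

\section{Additional Theoretical Results}\label{app:facts}

\begin{fact}[\citealp{LLL82}]\label{fact:lll}
Given a rational basis of a lattice of rank $N$, the LLL algorithm computes in polynomial time a basis $g_1,\dots,g_N$ with the following property. If the lattice contains $r$ independent vectors of norm at most $R$, then $\|g_j\|\le2^{(N-1)/2}R$ for all $j\le r$. Moreover, univariate polynomials over the rationals can be factored in polynomial time.
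\end{fact}

\begin{fact}[Matrix Chernoff bounds; \citealp{Tro12}]\label{fact:chernoff}
Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, and let $\delta\in(0,1]$. If $\E X\preceq\nu I$, then $\Pr[\lambda_{\max}(X)\ge(1+\delta)\nu]\le re^{-\delta^2\nu/(3R)}$. If $\E X\succeq\nu I$, then $\Pr[\lambda_{\min}(X)\le(1-\delta)\nu]\le re^{-\delta^2\nu/(2R)}$.
\end{fact}

\begin{fact}[Fock space identity; \citealp{LP11}]\label{fact:fock}
Let $f$ be a square-integrable function of a Poisson process with intensity measure $\pi$, and let $\Delta_wf$ be the change in $f$ when a point $w$ is added. Then
\[
\Var f=\sum_{r\ge1}\frac1{r!}\int\big(\E\,\Delta_{w_1}\cdots\Delta_{w_r}f\big)^2\,d\pi^{\otimes r}(w_1,\dots,w_r).
\]
\end{fact}

\end{document}
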